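# HOW MUCH EFFICIENCY CAN A WORKING PRECISION MATRIX LOSE FOR MULTIVARIATE OUTCOMES?

Claude

*Autonomous unpublished manuscript*

**Abstract:** In sparse multivariate regression, an oracle estimator based on a working precision matrix is generally less efficient than one based on the true precision matrix. We ask how large the loss can be for a given error covariance $\Sigma$ of $m$ outcomes, over all full-rank designs and all true models. For the worst contrast we give the exact answer for every working matrix. Under working independence it is the Kantorovich constant of the optimally rescaled condition number of $\Sigma$, and orthogonal designs attain it up to the sharp factor $\pi^2/4$. The average variance inflation under working independence behaves differently. Its worst case is at most the largest eigenvalue of the entrywise product of $\Sigma$ and $\Sigma^{-1}$, and this bound is accurate to a factor $2+(\log m)/2$. We show that no computable upper bound is accurate to a factor $o(\log m)$ for all rational $\Sigma$. Further, no algorithm can distinguish the matrices whose worst average inflation is at most $1.01$ from those for which it is at least $100$. These last results use the theorem $\mathrm{MIP}^*=\mathrm{RE}$.

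**Key words and phrases:** Efficiency, Kantorovich inequality, multiple outcomes, oracle estimator, seemingly unrelated regressions, undecidability, working independence.

## 1. Introduction

Studies with many correlated outcomes, such as gene expressions in a pathway, often involve covariates that each affect only a few outcomes. Sofer, Dicker, and Lin (2014) proposed a two-stage penalized procedure for this setting. The first stage assumes working independence, and the second reweights by an estimated precision matrix in order to gain efficiency. The size of the gain depends on the design and on the true model, and the true model is unknown. It is therefore natural to ask how much can be gained at most, given only the covariance $\Sigma$ of the outcomes.

For a single linear model the corresponding question has classical answers. The Kantorovich inequality bounds the variance inflation of the worst contrast. Bloomfield and Watson (1975) and Knott (1975) treated the determinant of the relative covariance matrix, and Khatri and Rao (1981) treated its trace. These bounds are sharp, and are explicit functions of the eigenvalues of the error covariance.

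With multiple outcomes the classical bounds are no longer sharp, because each coefficient belongs to one outcome. They can be arbitrarily large even for independent outcomes with unequal variances, where nothing is lost. Given the true model, we have a system of seemingly unrelated regressions. Zellner (1962) calculated the gain for particular designs, and Kurata and Kariya (1996) bounded the cost of estimating $\Sigma$. We know of no sharp bound over all designs for a general $\Sigma$.

We find the sharp bounds for the worst contrast and, under working independence, for the determinant. Our main result is that the sharp bound for the trace cannot be computed, even within a constant factor. We also determine how closely it can be bounded. A simple eigenvalue is within a factor of order $\log m$, and no computable upper bound improves on this order.

The source of undecidability is the theorem of Ji et al. (2020) on nonlocal games. It has been transferred to constraint problems, independent sets, and binary games, with a constant gap between the two cases (Culf and Mastel (2024); Mančinska, Spaas, and Spirig (2025); Cleve, Culf, and Taller (2026)). Here the objective is a positive semidefinite quadratic form in unconstrained projections, and the gap must grow at the optimal rate in $m$. We obtain this by turning a game into a contraction, and using that contraction to drive a vector autoregression across outcomes.

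Section 2 describes the model and the efficiency measures. Section 3 treats the worst contrast and the determinant, and Section 4 treats the trace. Section 5 gives examples, and Section 6 is a discussion. All proofs are in the Appendix.

## 2. The Model

For $n$ subjects, $m$ outcomes, and $p_0$ covariates, let
$$Y=XB+\mathcal E, \tag{2.1}$$
where $Y$ is $n\times m$ and the fixed $n\times p_0$ design $X$ has full column rank. The rows of $\mathcal E$ are independent with mean zero and positive definite covariance $\Sigma=(\sigma_{jk})$. Write $\Omega=(\omega_{jk})=\Sigma^{-1}$.

The true model is $A=(A_1,\dots,A_m)$, where $A_j$ is the possibly empty set of covariates that affect outcome $j$. Its size is $s=\sum_j|A_j|\ge1$. Let $X_j$ hold the columns of $X$ in $A_j$, let $V_j$ be their span, and let $\Pi_j$ be the orthogonal projection onto $V_j$.

For a positive definite working precision matrix $\Lambda$, the oracle estimator minimizes $\operatorname{tr}\{(Y-XB)\Lambda(Y-XB)^T\}$ over matrices $B$ supported on $A$. For an $m\times m$ matrix $M$, let $[M]$ be the $s\times s$ matrix with blocks $M_{jk}X_j^TX_k$. The oracle estimator has covariance
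$$\Upsilon(\Lambda)=[\Lambda]^{-1}[\Lambda\Sigma\Lambda][\Lambda]^{-1},\qquad \Upsilon(\Omega)=[\Omega]^{-1}. \tag{2.2}$$
These are the matrices in Theorems 1(c) and 2(ii) of Sofer, Dicker, and Lin (2014). Our statements concern (2.2) itself and use no asymptotic theory.

Let $e_1\ge\dots\ge e_s\ge1$ be the eigenvalues of $\Upsilon(\Omega)^{-1}\Upsilon(\Lambda)$. We study
$$W_{\max}=\sup e_1,\qquad W_{\rm geo}=\sup\Big(\prod_i e_i\Big)^{1/s},\qquad W_{\rm ave}=\sup\frac1s\sum_i e_i,$$
with the suprema taken over $n$, $p_0$, $X$, and $A$. Unless stated otherwise, $\Lambda=I$. A superscript $\perp$ restricts the supremum to orthogonal designs, those with $X^TX$ diagonal.

The eigenvalue $e_1$ is the largest variance inflation of a linear contrast. The sum $\sum_ie_i$ is the model error $E\operatorname{tr}\{X(\hat B-B)\Omega(\hat B-B)^TX^T\}$, which equals $s$ for the efficient estimator. For normal errors with known $\Sigma$, the average inflation is thus a ratio of Kullback–Leibler risks.

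We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product, and $\preceq$ for the positive semidefinite order. For a symmetric $m\times m$ matrix $H$, let
$$\nu(H)=\sup\frac{\sum_{j,k}H_{jk}\operatorname{tr}(\Pi_j\Pi_k)}{\sum_j\operatorname{tr}\Pi_j}, \tag{2.3}$$
where $\Pi_1,\dots,\Pi_m$ range over real orthogonal projections of any common order, not all zero. Let $\nu_1(H)$ be the same supremum for projections of order one. Thus $\nu_1(H)$ is the maximum of $1_S^TH1_S/|S|$ over nonempty sets $S$ of outcomes.

**Lemma 1.**

(a) *For every $\Lambda$, the three suprema are unchanged if $V_1,\dots,V_m$ range over arbitrary subspaces of $\mathbb R^n$, not all zero.*

(b) *Under working independence, $W_{\rm ave}=\nu(\Sigma\circ\Omega)$ and $W^\perp_{\rm ave}=\nu_1(\Sigma\circ\Omega)$.*

## 3. Results for the Worst Contrast and the Determinant

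Let $K(t)=(t+1)^2/(4t)$ be the Kantorovich function. With $D$ ranging over diagonal matrices, define
$$\delta=\min_D\|I-\Sigma^{1/2}\Lambda D\Sigma^{1/2}\|,\qquad \kappa^*=\min_{D\succ0}\operatorname{cond}(D\Sigma D).$$
Both can be found by semidefinite programming; see Qu et al. (2022) for $\kappa^*$.

**Theorem 1.** *Let $\Sigma$ be positive definite.*

(a) (*Arbitrary working matrix*) *For every positive definite $\Lambda$, $W_{\max}=1/(1-\delta^2)$. The supremum is approached with at most $m$ covariates and at most one nonzero coefficient per outcome.*

(b) (*Working independence*) *For $\Lambda=I$,*
$$W_{\max}=K(\kappa^*),\qquad W_{\rm geo}=\max_j\sigma_{jj}\omega_{jj}.$$

(c) (*Orthogonal designs*) *For $\Lambda=I$, $W_{\max}^\perp$ is attained with a single covariate, and*
$$W_{\max}^\perp\le W_{\max}\le\frac{\pi^2}{4}W^\perp_{\max}.$$
*No smaller constant is valid for all $m$ and $\Sigma$.*

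For $s\le n$, the classical bounds for the three measures all reduce to $K\{\operatorname{cond}(\Sigma)\}$. Part (b) replaces this by two different, scale-free quantities.

Part (c) compares $\kappa^*$ with a lower bound obtained by changing signs, a comparison that goes back to Bauer (1963) and McCarthy and Strang (1973). The inequality is proved by the randomization argument of Tselishchev (2025), who obtained a complex version and noted that Gaussian variables improve its constant. The factor $\pi/2$ also appears in Ben-Tal and Nemirovski (2002). We add the interpretation as an efficiency, and covariance matrices showing that the constant is exact.

## 4. Results for the Average Inflation

Throughout this section $\Lambda=I$.

### 4.1. A computable bound and the effect of collinearity

**Theorem 2.**

(a) (*Eigenvalue bound*) *For every positive definite $\Sigma$ of order $m$,*
$$W^\perp_{\rm ave}\le W_{\rm ave}\le\lambda_{\max}(\Sigma\circ\Omega)\le\Big(2+\frac{\log m}{2}\Big)W^\perp_{\rm ave}.$$

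(b) (*Collinearity*) *For every $\epsilon>0$ there are a constant $c>0$ and covariance matrices of arbitrarily large order $m$ with*
$$W^\perp_{\rm ave}\le1+\epsilon,\qquad W_{\rm ave}\ge c\log m .$$

Correlated covariates can thus raise the worst average inflation by a factor of order $\log m$, although they raise that of the worst contrast by at most $\pi^2/4$. For the matrices in part (b), the true precision matrix gains almost nothing on average in any orthogonal design.

### 4.2. Optimality among computable bounds

A *computable bound* is an algorithm that, given any positive definite $\Sigma$ with rational entries, stops and returns a rational number $u(\Sigma)\ge W_{\rm ave}(\Sigma)$. No limit is placed on its running time. Rounding $\lambda_{\max}(\Sigma\circ\Omega)$ upward gives one.

**Theorem 3.** *Fix $\epsilon>0$.*

(a) (*Undecidability*) *For any $M>1+\epsilon$, no algorithm distinguishes the rational covariance matrices with $W_{\rm ave}\le1+\epsilon$ from those with $W_{\rm ave}\ge M$.*

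(b) (*Optimality of $\log m$*) *For every computable bound $u$, there are a constant $c=c(u,\epsilon)>0$ and rational covariance matrices of arbitrarily large order $m$ with*
$$W_{\rm ave}(\Sigma)\le1+\epsilon,\qquad u(\Sigma)\ge c\log m .$$

By Theorems 2(a) and 3(b), the best guarantee available from a computable bound has exact order $\log m$. The least favorable designs can also be extremely large, in contrast with Theorem 1(a).

**Corollary 1.** *Fix $M\ge1$. There is no computable function $g$ such that, for every rational covariance matrix $\Sigma$, the supremum of the average inflation over designs with at most $g(\Sigma)$ covariates is at least $W_{\rm ave}(\Sigma)/M$.*

## 5. Examples

If $\sigma_{jk}\omega_{jk}\le0$ for all $j\ne k$, the off-diagonal terms in (2.3) are nonpositive, so $W_{\rm ave}=W_{\rm geo}=\max_j\sigma_{jj}\omega_{jj}$. This covers both correlation structures simulated by Sofer, Dicker, and Lin (2014), which have parameter $0.5$.

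For exchangeable correlation, averaging the inequalities $D\preceq\Sigma\preceq\kappa^*D$ over permutations shows that $\kappa^*=\operatorname{cond}(\Sigma)=m+1$. For AR(1) correlation, $\operatorname{cond}(\Sigma)\le9$. Table 1 gives the resulting values. Under exchangeability, a single contrast can gain a factor of about $m/4$ at the second stage, while the average gain stays below two.

Table 1. Worst-case variance inflation under working independence, with correlation parameter $0.5$.

| Correlation | $m$ | $W_{\max}$ | $W_{\rm ave}=W_{\rm geo}$ |
|---|---|---|---|
| Exchangeable | 5 | 2.04 | 1.67 |
| Exchangeable | 20 | 5.76 | 1.90 |
| Exchangeable | any | $(m+2)^2/\{4(m+1)\}$ | $2m/(m+1)$ |
| AR(1) | $\ge3$ | at most $25/9$ | $5/3$ |

## 6. Discussion

The three classical measures of inefficiency separate when the outcomes are multivariate. The determinant has a closed-form bound, the worst contrast leads to a semidefinite program, and the trace has no computable sharp bound.

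Our comparisons are between oracle estimators. They do not include the cost of selecting the model or of estimating $\Omega$. The matrices in Theorems 2(b) and 3 are specially constructed, and their condition numbers grow with $m$. Some growth is necessary, since $W_{\rm ave}\le K\{\operatorname{cond}(\Sigma)\}$. The suprema also allow arbitrarily collinear designs. We do not know whether Theorem 3 persists when the condition number of $X^TX$ is bounded by a fixed constant greater than one.

## Appendix: Proofs

### A.1. Proof of Lemma 1

The formula (2.2) makes sense whenever each $X_j$ has full column rank, and the $e_i$ do not depend on the basis chosen for $V_j$. Given arbitrary subspaces, take orthonormal bases $Q_1,\dots,Q_m$. Form a design by appending the rows $tI_s$ to $(Q_1,\dots,Q_m)$, and let $A_j$ index the $j$th group of columns. This design has full column rank for $t>0$, and $X_j^TX_k\to Q_j^TQ_k$ as $t\to0$. Part (a) follows by continuity.

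With orthonormal bases and $\Lambda=I$, we have $\Upsilon(I)=[\Sigma]$. Hence
$$\sum_ie_i=\operatorname{tr}([\Omega][\Sigma])=\sum_{j,k}\sigma_{jk}\omega_{jk}\operatorname{tr}(\Pi_j\Pi_k),$$
which gives the first formula in (b).

In an orthogonal design, $\operatorname{tr}(\Pi_j\Pi_k)=|A_j\cap A_k|$. With $S_l=\{j:l\in A_j\}$, the average inflation is $\sum_l1_{S_l}^T(\Sigma\circ\Omega)1_{S_l}/\sum_l|S_l|$. This is at most $\nu_1(\Sigma\circ\Omega)$, with equality for one covariate and the best set. ∎

### A.2. Proof of Theorem 1

(a) Give $n\times m$ matrices the inner product $\langle U,R\rangle_\Omega=\operatorname{tr}(U\Omega R^T)$. Let $\mathcal V$ consist of the matrices whose $j$th column is in $V_j$, and let
$$\mathcal R=\{R:\operatorname{tr}(R\Lambda U^T)=0\text{ for all }U\in\mathcal V\}.$$
The fitted mean is $\mathcal PY$, where $\mathcal P$ is the projection onto $\mathcal V$ along $\mathcal R$. In this inner product, $\mathcal E$ has identity covariance. So the fit has covariance $\mathcal P\mathcal P^*$, while the efficient fit has identity covariance on $\mathcal V$. Therefore
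$$e_1=\|\mathcal P\|^2=\max_{0\ne U\in\mathcal V,\ R\in\mathcal R}\frac{\|U\|_\Omega^2}{\|U+R\|_\Omega^2}=\frac1{1-\rho^2}, \tag{A.1}$$
where $\rho$ is the maximum of $\langle U,R\rangle_\Omega$ over the unit balls of $\mathcal V$ and $\mathcal R$.

Write $Z_D=\Sigma^{1/2}\Lambda D\Sigma^{1/2}$. If $U\in\mathcal V$ and $D$ is diagonal, then $UD\in\mathcal V$. Thus, for $R\in\mathcal R$,
$$\langle R,U\rangle_\Omega=\operatorname{tr}\{R(\Omega-\Lambda D)U^T\}\le\|I-Z_D\|\,\|R\|_\Omega\|U\|_\Omega .$$
Hence $\rho\le\delta$. Taking $D$ to be a small positive multiple of $I$ shows that $\delta<1$.

Suppose $\delta>0$. The number $\delta$ is the distance from $I$ to a linear space in the spectral norm. By duality there is a matrix $N$ of nuclear norm one with $\operatorname{tr}N=\delta$ and $\operatorname{tr}(N^TZ_D)=0$ for all $D$. Factor $N=F^TG$ with $\|F\|_F=\|G\|_F=1$, and put $R=F\Sigma^{1/2}$ and $U=G\Sigma^{1/2}$.

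Then $\operatorname{tr}(R\Lambda DU^T)=\operatorname{tr}(N^TZ_D)=0$ for all $D$. So the $j$th columns of $R\Lambda$ and $U$ are orthogonal for each $j$. Take $V_j$ to be the span of the $j$th column of $U$. Then $U\in\mathcal V$ and $R\in\mathcal R$ have unit norm, and $\langle R,U\rangle_\Omega=\delta$. Lemma 1(a), and the design in its proof, complete the argument.

(b) For $\Lambda=I$ and $t<1$, the inequality $\|I-Z_D\|\le t$ says that $D\succ0$ and that the eigenvalues of $D^{1/2}\Sigma D^{1/2}$ lie in $[1-t,1+t]$. Hence $\kappa^*=(1+\delta)/(1-\delta)$, and $K(\kappa^*)=1/(1-\delta^2)$.

With orthonormal bases, Hadamard's inequality gives
$$\prod_ie_i=\det[\Omega]\det[\Sigma]\le\prod_j(\sigma_{jj}\omega_{jj})^{|A_j|}.$$
A model with a single coefficient attains the resulting bound for $W_{\rm geo}$.

(c) Let $\mathcal J=2\mathcal P-I$, which applies the orthogonal matrix $2\Pi_j-I$ to column $j$. Since $\mathcal J(U+R)=U-R$, its squared norm is $(1+\rho)/(1-\rho)$. By (A.1), $e_1=K(\|\mathcal J\|^2)$.

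Let $\kappa_1=\max_J\|\Sigma^{1/2}J\Omega^{1/2}\|^2$, over diagonal matrices $J$ with entries $\pm1$. In an orthogonal design the $\Pi_j$ are simultaneously diagonal in some orthonormal basis. In that basis $\mathcal J$ multiplies each row by such a $J$. Hence $W^\perp_{\max}=K(\kappa_1)$, and one covariate attains it.

For a general design, choose $U$ and $Z$, with columns $u_j$ and $z_j$, such that $\|U\|_\Omega=\|Z\|_\Sigma=1$ and $\|\mathcal J\|=\operatorname{tr}\{\mathcal J(U)Z^T\}$. Then $\|\mathcal J\|\le\sum_j\|u_j\|\|z_j\|$. For any $g,h\in\mathbb R^n$, a suitable choice of $J$ gives
$$\sum_j|g^Tu_j||h^Tz_j|\le\kappa_1^{1/2}\|g^TU\|_\Omega\|h^TZ\|_\Sigma .$$
Take expectations with $g$ and $h$ independent standard normal vectors. This gives $(2/\pi)\sum_j\|u_j\|\|z_j\|\le\kappa_1^{1/2}$, so $\|\mathcal J\|^2\le(\pi^2/4)\kappa_1$. The inequality follows because $K$ is increasing on $[1,\infty)$ and $K(at)\le aK(t)$ for $a\ge1$.

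For sharpness, fix $\tau>0$. There are unit vectors $v_1,\dots,v_r$ in some $\mathbb R^d$ with average zero, second moment matrix $I/d$, and
$$\frac1r\sum_i|v_i^Tf|\le\Big(\frac{2/\pi+\tau}{d}\Big)^{1/2}\|f\|\quad\text{for all }f. \tag{A.2}$$
Indeed, for $v$ uniform on the sphere and $\|f\|=1$, we have $d^{1/2}E|v^Tf|\to(2/\pi)^{1/2}$ as $d\to\infty$. By the uniform law of large numbers, (A.2) holds for a large sample when $d$ is large. Replacing the sample by all its images under signed permutations preserves (A.2) and gives the two moment conditions.

Put $m=r^2$. Let $F$ and $G$ be the $m\times d$ matrices whose rows indexed by $(i,k)$ are $(d/m)^{1/2}v_i^T$ and $(d/m)^{1/2}v_k^T$. Then $F^TF=G^TG=I$ and $F^TG=0$. By (A.2), $\|F^TJG\|\le2/\pi+\tau$ for every $J$. Take
$$\Sigma^{1/2}=I+(t-1)FF^T+(t^{-1}-1)GG^T .$$
As $t\to\infty$, $t^{-2}\Sigma^{1/2}J\Omega^{1/2}\to FF^TJGG^T$. Hence $\limsup\kappa_1/t^4\le(2/\pi+\tau)^2$.

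On the other hand, some diagonal $D$ satisfies $D\preceq\Sigma\preceq\kappa^*D$. All rows of $F$ and $G$ have the same length, so
$$t^2d=\operatorname{tr}(F^T\Sigma F)\le\kappa^*\operatorname{tr}(F^TDF)=\kappa^*\operatorname{tr}(G^TDG)\le\kappa^*t^{-2}d .$$
Thus $\kappa^*\ge t^4$. Since $q/4\le K(q)\le(q+3)/4$ for $q\ge1$, we get $\liminf W_{\max}/W_{\max}^\perp\ge(2/\pi+\tau)^{-2}$. Now let $\tau\to0$. ∎

### A.3. Two facts about games

A *game* has disjoint finite question sets $\mathcal Q_1$ and $\mathcal Q_2$, a finite answer set $\mathcal A$, and a distribution $\mu$ on $\mathcal Q_1\times\mathcal Q_2$. It also has a list of *losing pairs* $\{(x,a),(y,b)\}$, with $a,b\in\mathcal A$ and $\mu(x,y)>0$. Write $\mathcal Q=\mathcal Q_1\cup\mathcal Q_2$.

A *strategy of dimension $n$* consists of a symmetric $n\times n$ matrix $S$ with $\|S\|_F=1$, and matrices $M_{xa}\succeq0$ with $\sum_aM_{xa}=I$ for each $x\in\mathcal Q$. Its losing probability is
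$$\sum_{\text{losing pairs}}\mu(x,y)\operatorname{tr}(M_{xa}SM_{yb}S).$$
This is an entangled strategy in the usual sense, with state $\operatorname{vec}(S)$. For $n=1$ it is a classical strategy.

Call the game *perfect* if there are real orthogonal projections $P_{xa}$, of a common finite order, with $\sum_aP_{xa}=I$ for each $x\in\mathcal Q$ and $P_{xa}P_{yb}=0$ for each losing pair. We use two known facts.

(G1) (Ji et al. (2020, Sections 1.2 and 12.2).) An algorithm converts any Turing machine into a game with the following properties. If the machine halts, the game is perfect. If it does not, every strategy loses with probability at least $1/2$.

(G2) (Mermin (1990); Peres (1990).) The magic square game is perfect, but every strategy of dimension one loses with probability at least $1/9$.

In the halting case, Ji et al. provide a finite-dimensional synchronous strategy that always wins. Such a strategy is given by projections and a faithful trace on a finite-dimensional algebra (Paulsen et al. (2016)), so the products for losing pairs vanish. Complex projections become real on doubling the dimension.

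### A.4. From a game to a contraction

For a tuple $U=(U_1,\dots,U_N)$ of real symmetric $n\times n$ matrices, put $\|U\|_q=(\sum_i\operatorname{tr}|U_i|^q)^{1/q}$ and $\langle U,U'\rangle=\sum_i\operatorname{tr}(U_iU_i')$. A scalar matrix $T$ acts on tuples by $(TU)_i=\sum_kT_{ik}U_k$. Call $U$ *flat* if all eigenvalues of its members are in $\{-1,0,1\}$. Let $\mathcal N$ be either $\{1\}$ or the set of all positive integers.

**Lemma A.1.** *From a game one can compute a rational square matrix $T$, with $\|T\|\le1$, that has the following properties.*

(a) *If the game is perfect, there is a flat $U$ such that $TU$ is flat and $\|TU\|_2=\|U\|_2>0$.*

(b) *If the losing probability is bounded away from zero over strategies with dimension in $\mathcal N$, there is $\theta<1$ such that $\|TU\|_4\le\theta\|U\|_4$ for all tuples with $n\in\mathcal N$.*

The construction draws on the equality case of the noncommutative Clarkson inequalities (McCarthy (1967)). The last step of the proof is a stable form of the passage from positive semidefinite matrices to strategies in Sikora and Varvitsiotis (2017).

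**Proof.** A *label* is a pair $j=(x,a)\in\mathcal Q\times\mathcal A$. A *block* is either a set $C_x=\{x\}\times\mathcal A$ or a losing pair. Put $d_j=\sum_{C\ni j}2^{|C|}$, the sum being over blocks. The input coordinates of $T$ are indexed by a block $C$ and a sign vector $\xi\in\{\pm1\}^C$. The map has three steps.

1. Replace each coordinate $U_{C_x,\mathbf 1}$, $x\in\mathcal Q$, by the average $\bar U$ of these coordinates. Call the new tuple $U'$.
2. For $j\in C$, form $G_{C,j}=2^{-|C|}\sum_\xi\xi_jU'_{C,\xi}$.
3. Form $G_j=d_j^{-1}\sum_{C\ni j}2^{|C|}G_{C,j}$, and output $d_j$ copies of each $G_j$.

Add ignored input coordinates to make $T$ square. We may take these to be zero below. For scalar inputs, the inequalities of Jensen and Bessel give
$$\sum_jd_jG_j^2\le\sum_C2^{|C|}\sum_{j\in C}G_{C,j}^2\le\|U'\|_2^2\le\|U\|_2^2,$$
so $\|T\|\le1$.

(a) Take $U_{C,\xi}=\sum_{j\in C}\xi_jP_j$. The projections in a block are mutually orthogonal, so $U$ is flat. Every $U_{C_x,\mathbf 1}$ equals $I$, so $U'=U$ and $G_j=P_j$. Both squared norms equal $\sum_jd_j\operatorname{tr}P_j$.

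(b) If $Z$ is a random symmetric matrix and $0\preceq S\preceq EZ$, then
$$E\|Z\|_F^2\ge\|S\|_F^2+E\|Z-S\|_F^2, \tag{A.3}$$
since the difference of the two sides is $2\operatorname{tr}\{S(EZ-S)\}$. For an arbitrary tuple $U$, put
$$S=\bar U^2,\qquad Z_{C,j}=G_{C,j}^2,\qquad S_C=\sum_{j\in C}Z_{C,j},\qquad P_j=G_j^2 .$$
The square of an average of symmetric matrices is at most the average of their squares. So (A.3), applied to Steps 1 and 3, gives $\|U\|_4^4\ge\|U'\|_4^4$ and
$$\sum_{C\ni j}2^{|C|}\|Z_{C,j}\|_F^2\ge d_j\|P_j\|_F^2+\sum_{C\ni j}2^{|C|}\|Z_{C,j}-P_j\|_F^2 .$$
For Step 2, with $\xi$ uniform,
$$E(U'_{C,\xi})^2-S_C=E\Big(U'_{C,\xi}-\sum_j\xi_jG_{C,j}\Big)^2\succeq0.$$
Hence (A.3) gives
$$\sum_\xi\operatorname{tr}(U'_{C,\xi})^4\ge2^{|C|}\|S_C\|_F^2+\sum_\xi\|(U'_{C,\xi})^2-S_C\|_F^2 .$$
Expand $\|S_C\|_F^2$, combine the three inequalities, and drop some nonnegative terms. The result is
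$$\|U\|_4^4-\|TU\|_4^4\ge\sum_{x}\|S-S_{C_x}\|_F^2+\sum_C\sum_{j\ne k\in C}\operatorname{tr}(Z_{C,j}Z_{C,k})+\sum_C\sum_{j\in C}\|Z_{C,j}-P_j\|_F^2 . \tag{A.4}$$
Every term on the right is nonnegative.

Suppose (b) fails. Then there is a sequence of tuples, with dimensions in $\mathcal N$, such that $\|U\|_4=1$ and $\|TU\|_4\to1$. Along it, all the matrices just defined are bounded in Frobenius norm, and every term on the right of (A.4) tends to zero. With $S_x=\sum_aP_{xa}$, it follows that
$$\|S_x-S\|_F\to0\ \text{ for all }x,\qquad \operatorname{tr}(P_{xa}P_{yb})\to0\ \text{ for all losing pairs}. \tag{A.5}$$
Also $\sum_jd_j\|P_j\|_F^2\to1$ and $0\preceq P_{xa}\preceq S_x$, so $\|S\|_F$ stays away from zero.

Let $R_x=S_x^{1/2}$, with pseudoinverse $R_x^+$, and set
$$M_{xa}=R_x^+P_{xa}R_x^++|\mathcal A|^{-1}(I-R_x^+R_x).$$
Then $M_{xa}\succeq0$, $\sum_aM_{xa}=I$, and $P_{xa}=R_xM_{xa}R_x$. We claim that
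$$\big\|R_xR_y-\tfrac12(S_x+S_y)\big\|_F\le\tfrac12\|S_x-S_y\|_F .$$
To see this, multiply on the left by an eigenvector $f$ of $S_x$, with eigenvalue $\alpha$, and on the right by an eigenvector $g$ of $S_y$, with eigenvalue $\beta$. The two matrices inside the norms give $-\frac12(\sqrt\alpha-\sqrt\beta)^2f^Tg$ and $(\alpha-\beta)f^Tg$. The claim follows from $(\sqrt\alpha-\sqrt\beta)^2\le|\alpha-\beta|$.

By (A.5), therefore, $\|R_xR_y-S\|_F\to0$. Since $\|M_{xa}\|\le1$, every losing pair satisfies
$$\operatorname{tr}(M_{xa}SM_{yb}S)=\operatorname{tr}(M_{xa}R_xR_yM_{yb}R_yR_x)+o(1)=\operatorname{tr}(P_{xa}P_{yb})+o(1)\to0 .$$
So the strategies given by $M_{xa}$ and $S/\|S\|_F$ have losing probability tending to zero. This contradicts the hypothesis. ∎

### A.5. From a contraction to a covariance matrix

Tensor powers are a standard way to amplify gaps for matrix norms (Bhaskara and Vijayaraghavan (2011)). We apply the tensor factors one at a time, which produces a positive semidefinite matrix.

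**Lemma A.2.** *Let $T$, of order $N$, be as in Lemma A.1. Given an integer $L\ge1$ and a rational $\eta>0$, one can compute a rational covariance matrix $\Sigma_{L,\eta}$, of order $m=2(L+1)N^L$, with the following properties.*

(a) *If the game is perfect, then $W_{\rm ave}\ge\eta^2(L+1)$.*

(b) *Under the hypothesis of Lemma A.1(b), the number*
$$1+2\eta+\eta^2\,\frac{1+\theta}{1-\theta} \tag{A.6}$$
*is an upper bound for $W_{\rm ave}$ if $\mathcal N$ is the set of all positive integers, and for $W^\perp_{\rm ave}$ if $\mathcal N=\{1\}$.*

**Proof.** For $1\le l\le L$, let $T_l=I_N^{\otimes(l-1)}\otimes T\otimes I_N^{\otimes(L-l)}$. Let $H$ be the symmetric matrix with blocks
$$H_{ll}=I,\qquad H_{lk}=T_lT_{l-1}\cdots T_{k+1}\quad(0\le k<l\le L).$$
This is the covariance matrix of the autoregression $z_l=T_lz_{l-1}+(I-T_lT_l^T)^{1/2}w_l$, where $z_0,w_1,\dots,w_L$ are independent standard normal vectors. Hence $H\succeq0$. Define
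$$\tilde H=\begin{pmatrix}H&-H\\-H&H\end{pmatrix},\qquad \Sigma_{L,\eta}=(I+\eta\tilde H)^{-1}+\eta\mathbf 1\mathbf 1^T .$$
The matrix $\tilde H$ is positive semidefinite, has unit diagonal, and satisfies $\tilde H\mathbf 1=0$. Therefore $\Omega=I+\eta\tilde H-\eta(1+\eta m)^{-1}\mathbf 1\mathbf 1^T$, and
$$\eta\mathbf 1\mathbf 1^T\preceq\Sigma\preceq I+\eta\mathbf 1\mathbf 1^T,\qquad \eta\tilde H\preceq\Omega\preceq I+\eta\tilde H .$$
The Schur product theorem gives $\eta^2\tilde H\preceq\Sigma\circ\Omega\preceq(1+2\eta)I+\eta^2\tilde H$. The matrix $\{\operatorname{tr}(\Pi_j\Pi_k)\}$ is positive semidefinite, so $\nu$ is monotone for $\preceq$. By Lemma 1,
$$\eta^2\nu(\tilde H)\le W_{\rm ave}\le1+2\eta+\eta^2\nu(\tilde H), \tag{A.7}$$
and the same holds for $\nu_1$ and $W^\perp_{\rm ave}$.

Index the outcomes by $(l,i,\pm)$, where $0\le l\le L$ and $i\in\{1,\dots,N\}^L$. Given projections, put $F^l_i=\Pi_{l,i,+}-\Pi_{l,i,-}$ and $r_l=\sum_i\operatorname{tr}(\Pi_{l,i,+}+\Pi_{l,i,-})$. The ratio in (2.3) for $\tilde H$ is then
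$$\frac{\sum_l\|F^l\|_2^2+2\sum_{k<l}\langle F^l,T_l\cdots T_{k+1}F^k\rangle}{\sum_lr_l}. \tag{A.8}$$

(a) Take $U$ from Lemma A.1(a), and set
$$F^l_i=(TU)_{i_1}\otimes\cdots\otimes(TU)_{i_l}\otimes U_{i_{l+1}}\otimes\cdots\otimes U_{i_L}.$$
These tuples are flat. Let $\Pi_{l,i,\pm}$ be the spectral projections of $F^l_i$ for the eigenvalues $\pm1$. Then $T_lF^{l-1}=F^l$, and $r_l=\|F^l\|_2^2=\|U\|_2^{2L}$ for every $l$. So (A.8) equals $L+1$, and (A.7) applies.

(b) For any projections, $\|F^l_i\|\le1$ and $\|F^l\|_1\le r_l$. Hence $\|F^l\|_q^q\le r_l$ for all $q\ge1$. Applying Lemma A.1(b) along one index, with the other indices fixed, shows that each $T_l$ contracts $\|\cdot\|_4$ by the factor $\theta$. By the inequalities of Hölder and Young,
$$\langle F^l,T_l\cdots T_{k+1}F^k\rangle\le\theta^{l-k}\|F^l\|_{4/3}\|F^k\|_4\le\theta^{l-k}\,\frac{3r_l+r_k}{4}.$$
Summing the geometric series bounds (A.8) by $1+2\theta/(1-\theta)$, for projections of any order in $\mathcal N$. Now use (A.7). ∎

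The bound (A.6) does not depend on $L$, and it tends to one as $\eta\to0$. Also $m\le(2N)^{L+1}$, so
$$L+1\ge\frac{\log m}{\log(2N)} . \tag{A.9}$$

### A.6. Proof of Theorem 2

(a) Put $H=\Sigma\circ\Omega\succeq0$. The first inequality is trivial. The second holds because the matrix $\{\operatorname{tr}(\Pi_j\Pi_k)\}$ is positive semidefinite with trace $s$.

For the third we use a standard level-set argument, as in Bilu and Linial (2006). Write $\|x\|_H=(x^THx)^{1/2}$. Let $x$ have nonnegative entries, relabeled so that $x_1\ge\dots\ge x_m$, and put $x_{m+1}=0$. Then $x=\sum_k(x_k-x_{k+1})1_{\{1,\dots,k\}}$, so
$$\|x\|_H\le\nu_1(H)^{1/2}\sum_kx_k(\sqrt k-\sqrt{k-1})\le\Big\{\nu_1(H)\Big(1+\frac{\log m}4\Big)\Big\}^{1/2}\|x\| .$$
The last step uses the Cauchy–Schwarz inequality and $(\sqrt k-\sqrt{k-1})^2\le\frac14\log\{k/(k-1)\}$ for $k\ge2$. For a general $x$, split it into positive and negative parts and use $\|x\|_H^2\le2\|x_+\|_H^2+2\|x_-\|_H^2$.

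(b) Apply Lemma A.2 to the game in (G2), with $\mathcal N=\{1\}$. Choose $\eta$ so that (A.6) is at most $1+\epsilon$. Then, for every $L$, we have $W^\perp_{\rm ave}\le1+\epsilon$ and $W_{\rm ave}\ge\eta^2(L+1)$. By (A.9), we can take $c=\eta^2/\log(2N)$. ∎

### A.7. Proofs of Theorem 3 and Corollary 1

For a Turing machine, form the matrices $\Sigma_{L,\eta}$ from the game in (G1), with $\eta\in\{1,1/2,1/3,\dots\}$. Lemma A.2 gives two cases.

- If the machine halts, then $W_{\rm ave}(\Sigma_{L,\eta})\ge\eta^2(L+1)$ for all $L$ and $\eta$.
- If it does not halt, then for every sufficiently small $\eta$, $W_{\rm ave}(\Sigma_{L,\eta})\le1+\epsilon$ for all $L$.

We use the fact that the machines that do not halt cannot be enumerated by an algorithm.

(a) Suppose a distinguishing algorithm exists. Run it in parallel on the matrices with $\eta=1/k$ and $L=\lceil M\rceil k^2$, for $k=1,2,\dots$. If the machine halts, all these matrices have $W_{\rm ave}\ge M$. Otherwise all but finitely many have $W_{\rm ave}\le1+\epsilon$. So some run reports $W_{\rm ave}\le1+\epsilon$ exactly when the machine does not halt. This would enumerate the machines that do not halt, a contradiction.

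(b) Call a machine *certified* if $u(\Sigma_{L,\eta})<\eta^2(L+1)$ for some $L$ and $\eta$. The certified machines can be enumerated, and none of them halts. Hence some machine neither halts nor is certified. Fix such a machine, and a sufficiently small $\eta$. For every $L$, by (A.9),
$$W_{\rm ave}(\Sigma_{L,\eta})\le1+\epsilon,\qquad u(\Sigma_{L,\eta})\ge\eta^2(L+1)\ge\frac{\eta^2}{\log(2N)}\log m .$$
This proves Theorem 3.

For the corollary, suppose that $g$ exists; we may take $M$ to be an integer. The average inflation is a rational function of $X^TX$ for each true model. So its supremum $v\ge1$ over designs with at most $g(\Sigma)$ covariates can be approximated by Tarski's decision procedure. Compute a rational $v'\in[v,2v]$. Then $Mv'$ is a computable bound that never exceeds $2MW_{\rm ave}$, contradicting Theorem 3(b). ∎
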